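# On existence of solutions to polynomial problems with inexactly implemented decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree four that is bounded below need not attain its infimum. We show that a nondegenerate additive error in implementing the decisions removes this obstruction, in every degree and over every horizon.

We consider fully observed discrete-time control problems whose dynamics and nonnegative stage costs are polynomials in the state and the implemented decision, with coefficients driven by an exogenous Markov process. We assume that the law of the error, given that process, vanishes on algebraic hypersurfaces. We also assume that the decision set is the whole space or, more generally, a finite union of sums of a compact set and a subspace. We prove that the expected total cost, discounted or not, is minimized by a stationary Borel policy, and that value iteration from zero converges to the optimal cost. No convexity, coercivity or compactness of level sets is assumed.

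For unbounded closed convex decision sets with nonempty interior, and i.i.d. errors with finite moments, both assumptions are also necessary for all three-stage polynomial problems that are bounded below to be solvable.

**Keywords:** Existence of Solutions, Nonconvex Problems, Frank–Wolfe Theorem, Stochastic Control, Value Iteration

## 1 Introduction

We ask when a nonconvex, noncoercive polynomial problem has a solution merely because its cost is bounded below. This holds on a polyhedral set for quadratic [1] and cubic [2] objectives, and it holds when the objective and the constraints are convex polynomials [3]. For a quadratic objective, one convex quadratic constraint may be added to the linear ones, but not two [4]. The extension to one convex polynomial constraint was obtained recently in [5], and other nonpolyhedral sets are studied in [6]. Without convexity these results stop at degree three, since

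$$(x_1x_2-1)^2+x_1^2 \tag{1.1}$$

does not attain its infimum on $\mathbb R^2$.

Beyond these classes, existence results impose conditions at infinity [7, 8, 9]. Rele and Nedić [10] show that a problem which is bounded below has a solution if every common asymptotic direction of the objective and the constraint set is retractive for both. A divergent minimizing sequence can then be pulled back at no cost.

Conditions of this kind also underlie the theory of multistage problems. There one assumes compact lower-level sets, either for the stage cost [11, 12] or for the functions minimized in value iteration [13], [14, Proposition 4.2]. Without such assumptions, optimal policies may fail to exist and value iteration may converge to the wrong limit [15, Section 5.1]. The closest nonconvex, noncoercive result that we know is that of Pennanen, Perkkiö and Rásonyi [16, Theorem 7]. It treats a finite horizon, and requires the adapted asymptotic directions of the cost to form a linear space along which the expected cost is constant.

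We show that polynomial costs and dynamics need no condition at infinity if a decision $u$ is implemented as $u+w$, with a nondegenerate random error $w$. The error may be arbitrarily small. Our contributions are as follows.

(1) We introduce the retraction of a possibly unbounded sequence to a point, and a class of functions that are lower semicontinuous under retraction. With respect to this class, the inexactly implemented decisions in $\mathbb R^m$ behave like a compact set (Proposition 3.3).

(2) We prove that fully observed control problems with polynomial dynamics and nonnegative polynomial costs have optimal stationary policies, and that value iteration from zero converges (Theorem 4.1). The error law must vanish on algebraic hypersurfaces, and the decision set must be a finite union of sums of a compact set and a subspace. The result covers multistage polynomial programs with arbitrarily dependent exogenous data (Corollary 4.1).

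(3) For unbounded closed convex decision sets with nonempty interior, and i.i.d. errors with finite moments, we show that these two conditions are necessary and sufficient for all multistage polynomial programs that are bounded below to be solvable (Theorem 4.2).

(4) For a single stage, we obtain a Frank–Wolfe theorem in every degree for the expected cost, on every set whose linear images are closed (Theorem 6.1).

The single-stage result rests on a classical fact of Hörmander [17]: the derivatives of a polynomial can all stay bounded only near the subspace along which it is constant. This is related to the closedness of orbits of unipotent groups [18]. The multistage result does not follow by iterating it, because after one minimization the optimal cost need be neither polynomial nor lower semicontinuous (Example 5.1). Our main task is to find a class of functions that survives both expectation and minimization.

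Section 2 collects the background, and Section 3 develops retraction. Section 4 contains the main results. Sections 5 and 6 give their implications for control systems and for single-stage problems.

## 2 Notation and Terminology

We write $L_\gamma(f)=\{x\mid f(x)\le\gamma\}$ and $a_+=\max\{a,0\}$. A function is *closed* if it is lower semicontinuous. For a subfield $\mathbb K\subseteq\mathbb R$, a polynomial is *over* $\mathbb K$ if its coefficients lie in $\mathbb K$. Polynomials of bounded degree *converge* if their coefficients do. For $\theta\in\mathbb R^{\mathbb N}$, we let $\mathbb Q(\theta)$ be the countable field generated by the entries of $\theta$.

### 2.1 Asymptotic and Retractive Directions

A sequence $\{x_k\}$ converges in the direction $d$ if $x_k/t_k\to d$ for some $t_k\to+\infty$. The directions of sequences in $X$ form the asymptotic cone $X_\infty$. For $f:\mathbb R^n\to\mathbb R$, let $\mathcal K(f)$ be the set of $d$ with $\liminf_{d'\to d,\,t\to+\infty}f(td')/t\le0$.

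Following [10], $\mathcal R(X)$ consists of the $d\in X_\infty$ such that $x_k-\rho d\in X$ for all large $k$, whenever $\rho>0$ and $\{x_k\}\subseteq X$ converges in the direction $d$. The cone $\mathcal R(f)\subseteq\mathcal K(f)$ is defined likewise, by the inequality $f(x_k-\rho d)\le f(x_k)$.

**Proposition 2.1** (special case of [10, Theorem 4.3]). *A continuous function $f$ that is bounded below attains its infimum on a nonempty closed set $X$ if $X_\infty\cap\mathcal K(f)\subseteq\mathcal R(X)\cap\mathcal R(f)$.*

This condition is not necessary, although Section 4.2 of [10] states that it is. For $f(x)=x_1^2$ and $X=\{x\in\mathbb R^2\mid x_2\ge x_1^2\}$ a solution exists, while $(0,1)\in X_\infty\cap\mathcal K(f)$ and $\mathcal R(X)=\{0\}$.

### 2.2 Errors and Measurability

**Definition 2.1.** A probability measure on $\mathbb R^m$ is *nondegenerate* if it vanishes on the zero set of every nonzero polynomial.

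Every measure with a density is nondegenerate. For $m=1$, nondegeneracy means that there are no atoms.

Throughout, $S$ is a standard Borel space. We fix Borel stochastic kernels $\kappa(ds'\mid s)$ from $S$ to $S$ and $\nu(dw\mid s')$ from $S$ to $\mathbb R^m$. A *Borel polynomial map* is a Borel map $P:S\times\mathbb R^N\to\mathbb R^r$ such that each $P(s,\cdot)$ is polynomial. Its degree may depend on $s$. Its coefficients are Borel in $s$, being limits of difference quotients.

**Proposition 2.2** ([19, Theorems 18.10 and 18.18]). *Let $Y$ be a standard Borel space, $Z$ a Polish space, and $\Gamma\subseteq Y\times Z$ a Borel set with sections $\Gamma_y$.*

*(a) If every $\Gamma_y$ is countable, then $\Gamma$ is a countable union of graphs of Borel maps defined on Borel subsets of $Y$.*

*(b) If every $\Gamma_y$ is $\sigma$-compact, then $\{y\mid\Gamma_y\neq\emptyset\}$ is Borel, and on this set there is a Borel map $\mu$ with $\mu(y)\in\Gamma_y$.*

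## 3 Retraction of Sequences, Admissible Functions

We first define retraction and the associated functions (Subsection 3.1). We then show how to retract decisions, for fixed coefficients (Subsection 3.2) and for random coefficients (Subsection 3.3).

### 3.1 Admissible Functions

A retractive direction lets us move a sequence back by a fixed step. Here we replace the whole sequence by one point, which reproduces every polynomial quantity that stays bounded.

**Definition 3.1.** Let $\mathbb K$ be a subfield of $\mathbb R$. A sequence $\{x_k\}\subset\mathbb R^N$ *retracts to $\bar x$ over $\mathbb K$* if, for every polynomial $p$ over $\mathbb K$,

- (R1) every finite accumulation point of $\{p(x_k)\}$ equals $p(\bar x)$;
- (R2) if $p(\bar x)=0$, then $p(x_k)=0$ for all large $k$.

A constant sequence retracts to its value. Retraction passes to subsequences and to subfields, and it is preserved by polynomial maps over $\mathbb K$.

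**Example 3.1.** The sequence $(k,k^2)$ retracts over $\mathbb Q$ to $(a,a^2)$ for every transcendental $a$. Indeed, if $p(k,k^2)$ has a finite accumulation point, then $p(t,t^2)$ is constant in $t$. If $p(a,a^2)=0$, then $p(t,t^2)\equiv0$.

In contrast, no subsequence of the minimizing sequence $(1/k,k)$ of (1.1) retracts to a point, since (R1) would require $\bar x_1=0$ and $\bar x_1\bar x_2=1$. ∎

**Definition 3.2.** A function $g:\mathbb R^N\to[0,+\infty]$ is *$\mathbb K$-closed* if $g(\bar x)\le\liminf_k g(x_k)$ whenever $\{x_k\}$ retracts to $\bar x$ over $\mathbb K$.

A function $g:S\times\mathbb R^N\to[0,+\infty]$ is *admissible* if it is Borel and there is a Borel map $\theta:S\to\mathbb R^{\mathbb N}$ such that $g(s,\cdot)$ is $\mathbb Q(\theta(s))$-closed for every $s$.

A $\mathbb K$-closed function is $\mathbb K'$-closed for every $\mathbb K'\supseteq\mathbb K$. By concatenation, countably many admissible functions therefore have a common map $\theta$.

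**Proposition 3.1.** *Let $P$ be a Borel polynomial map.*

*(a) Let $h:\mathbb R^r\to[0,+\infty]$ have compact sets $L_\gamma(h)$ for all $\gamma<\sup h$. Then $h(P(s,x))$ is admissible. In particular, nonnegative Borel polynomials are admissible.*

*(b) Positive multiples, finite sums, finite minima and countable suprema of admissible functions are admissible. If $g$ is admissible, so is $g(s,P(s,x))$.*

*Proof.* (a) The function $h$ is closed, hence Borel. Let $\theta(s)$ list the coefficients of $P(s,\cdot)$, and let $\{x_k\}$ retract to $\bar x$ over $\mathbb Q(\theta(s))$. Suppose that $\liminf_k h(P(s,x_k))<\gamma<\sup h$. Then a subsequence of $\{P(s,x_k)\}$ converges in $L_\gamma(h)$. By (R1) its limit is $P(s,\bar x)$, so $h(P(s,\bar x))\le\gamma$. If there is no such $\gamma$, the required inequality is trivial. For the last claim, take $h=|\cdot|$.

(b) Choose a common $\theta$ that also lists the coefficients of $P$. Each operation preserves Borel measurability and the inequality in Definition 3.2. ∎

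Besides polynomials, part (a) covers saturated costs such as $\min\{\|P\|^2,1\}$. It also covers a finite or infinite penalty for violating $P(s,x)\in K$, with $K$ compact.

### 3.2 Retraction of Decisions

We call a sequence $\{y_k\}$ *regular* if, for every real polynomial $p$, either $p(y_k)$ converges or $|p(y_k)|\to\infty$. For linear functions, the next lemma is the compactness argument behind astral space [20].

**Lemma 3.1.** *Every sequence in $\mathbb R^N$ has a regular subsequence.*

*Proof.* We first treat linear functions, by induction on $N$. A convergent subsequence suffices if there is one. Otherwise, we may assume that $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to d$. Then $|\langle e,y_k\rangle|\to\infty$ whenever $\langle e,d\rangle\ne0$. For $e\perp d$, apply the induction hypothesis to the projections of $y_k$ on $d^\perp$.

Now apply the linear case to the vectors of all monomials in $y_k$ of degree at most $D$, for $D=1,2,\dots$, and take a diagonal subsequence. ∎

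Part (a) of the following lemma is a form of the slice theorem for locally nilpotent derivations (see [21]). We give a direct proof.

**Lemma 3.2.** *Let $B$ be a subring of $\mathbb R[z_1,\dots,z_m]$ that is closed under partial derivatives, and suppose that $E=B\cap\mathbb R$ is a field.*

*(a) We have $B=E[a_1,\dots,a_r]$ for some affine functions $a_1,\dots,a_r$, $r\ge0$, whose gradients lie in $E^m$ and are linearly independent over $\mathbb R$.*

*(b) Let $\varphi:B\to\mathbb R[z]$ be a ring homomorphism that fixes $E$ pointwise and commutes with partial derivatives. Then there is $\bar u\in\mathbb R^m$ such that $\varphi(b)=b(\bar u+\cdot)$ for all $b\in B$.*

*Proof.* (a) The gradients of the affine elements of $B$ form an $E$-subspace of $E^m$. Choose affine $a_1,\dots,a_r\in B$ whose gradients are a basis of it. Add coordinate functions $a_{r+1},\dots,a_m$ so that the $m$ gradients form an invertible matrix over $E$. Then $(a_1,\dots,a_m)$ is an affine coordinate system. The derivatives $D_j=\partial/\partial a_j$ are $E$-linear combinations of the $\partial/\partial z_i$, so they map $B$ into $B$.

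We show that every $b\in B$ lies in $E[a_1,\dots,a_r]$, by induction on its degree. This is clear for constants. For nonconstant $b$, all $D_ib$ lie in $E[a_1,\dots,a_r]$ by the induction hypothesis. Hence, for $j>r$ and all $i$,
$$D_iD_jb=D_jD_ib=0,$$
so $D_jb$ is a constant $e_j$. Thus
$$b=b'(a_1,\dots,a_r)+\sum_{j>r}e_ja_j+e_0,$$
where $b'$ is a real polynomial without constant term and $e_0\in\mathbb R$. The first derivatives of $b'$ have coefficients in $E$, and therefore so does $b'$. It follows that $\sum_{j>r}e_ja_j+e_0$ is an affine element of $B$. By the choice of $a_1,\dots,a_r$, we have $e_j=0$ for $j>r$, and then $e_0\in B\cap\mathbb R=E$.

(b) For $j\le r$, the derivatives of $a_j$ lie in $E$. Hence $\varphi(a_j)$ has the same gradient as $a_j$, that is, $\varphi(a_j)=a_j+\beta_j$ with $\beta_j\in\mathbb R$. Choose $\bar u$ with $\langle\nabla a_j,\bar u\rangle=\beta_j$ for all $j\le r$. Then $\varphi$ agrees with translation by $\bar u$ on $E$ and on $a_1,\dots,a_r$, hence on $B$. ∎

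Given sequences $\{x_k\}\subset\mathbb R^n$ and $\{u_k\}\subset\mathbb R^m$ and a polynomial $p(x,z)$, we let $p_k$ denote the polynomial
$$p_k(w)=p(x_k,u_k+w).$$

**Proposition 3.2.** *Let $\{x_k\}$ retract to $\bar x$ over $\mathbb K$, and let $\{u_k\}$ be arbitrary. Then there is $\bar u\in\mathbb R^m$ such that*
$$\lim_{k\to\infty}p_k=p(\bar x,\bar u+\cdot)$$
*for every polynomial $p$ over $\mathbb K$ for which $\{p_k\}$ converges.*

*Proof.* Let $A$ be the set of polynomials $p$ over $\mathbb K$ for which $\{p_k\}$ converges. It is a ring, closed under derivatives in $z$. The maps
$$\psi(p)=p(\bar x,\cdot),\qquad \chi(p)=\lim_k p_k$$
are ring homomorphisms on $A$ that commute with these derivatives. We claim that
$$p\in A,\quad \psi(p)=e\in\mathbb R\quad\Longrightarrow\quad\chi(p)=e. \tag{3.1}$$
Write $p=\sum_\beta c_\beta(x)z^\beta$. For $\beta\neq0$ we have $c_\beta(\bar x)=0$, so (R2) gives $c_\beta(x_k)=0$ for large $k$. Then $p_k$ is the constant $c_0(x_k)$. These constants converge, and by (R1) their limit is $c_0(\bar x)=e$. This proves (3.1).

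Taking $e=0$ shows that $\ker\psi\subseteq\ker\chi$. Hence $\chi=\varphi\circ\psi$ for a ring homomorphism $\varphi$ on $\psi(A)$ that commutes with derivatives. By (3.1), $\varphi$ fixes every element of the ring $E_0=\psi(A)\cap\mathbb R$. Let
$$B=\{b/e\mid b\in\psi(A),\ e\in E_0\setminus\{0\}\},\qquad \varphi(b/e)=\varphi(b)/e.$$
This extension is well defined, since $e'b=eb'$ implies $e'\varphi(b)=e\varphi(b')$. The ring $B$ is closed under derivatives, and $B\cap\mathbb R$ is the field of fractions of $E_0$, which $\varphi$ fixes pointwise. Lemma 3.2(b) now gives $\bar u$. ∎

### 3.3 Retraction under Expectation

Random coefficients need not lie in any one countable field. The next lemma, a measurable version of a standard exhaustion argument, shows that only countably many linear relations among them matter. We identify a subspace with its orthogonal projection matrix.

**Lemma 3.3.** *Let $v:S\to\mathbb R^r$ be Borel. There are Borel maps $H_1,H_2,\dots$ from $S$ to the subspaces of $\mathbb R^r$ with the following property. For every $s$, every subspace $G$, and $\kappa(\cdot\mid s)$-almost every $s'$ with $v(s')\in G$, there is an $i$ such that*
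$$v(s')\in H_i(s)\subseteq G.$$

*Proof.* Let $\lambda_s$ be the law of $v$ under $\kappa(\cdot\mid s)$, and put $\mathcal H_0(s)=\{\{0\}\}$. For $j=1,\dots,r$, let $W_j(s)$ be the union of all members of $\mathcal H_0(s),\dots,\mathcal H_{j-1}(s)$, and let
$$\mathcal H_j(s)=\{H\mid\dim H=j,\ \lambda_s(H\setminus W_j(s))>0\}.$$
By construction, every subspace of dimension less than $j$ lies in $W_j(s)$ up to a $\lambda_s$-null set. Two distinct members of $\mathcal H_j(s)$ meet in such a subspace. Thus the sets $H\setminus W_j(s)$, $H\in\mathcal H_j(s)$, have positive measure and null pairwise intersections. Hence $\mathcal H_j(s)$ is countable.

Suppose that $\mathcal H_0,\dots,\mathcal H_{j-1}$ are enumerated by Borel maps. Then $(s,H)\mapsto\lambda_s(H\setminus W_j(s))$ is Borel, so $\{(s,H)\mid H\in\mathcal H_j(s)\}$ is a Borel set with countable sections. Proposition 2.2(a) enumerates it by Borel maps, which we extend to all of $S$ by the value $\{0\}$. Let $H_1,H_2,\dots$ list all the maps so obtained, together with the constant map $\{0\}$.

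We prove the stated property by induction on $j=\dim G$. It is clear if $G\in\mathcal H_j(s)$, which includes the case $j=0$. Otherwise $\lambda_s(G\setminus W_j(s))=0$. Then $G$ is covered, up to a null set, by countably many subspaces $G\cap H$ of smaller dimension, and the induction hypothesis applies to each. ∎

We use the following conditions on the error and on the decision set $U\subseteq\mathbb R^m$.

- (C1) The measure $\nu(\cdot\mid s)$ is nondegenerate for every $s\in S$.
- (C2) The set $U$ is a nonempty finite union of sets $K+L$, with $K$ compact and $L$ a subspace.

**Proposition 3.3.** *Assume (C1) and (C2). Let $g_0,g_1,\dots$ be admissible functions on $S\times\mathbb R^n\times\mathbb R^m$, and let*
$$Q_j(s,x,u)=\iint g_j(s',x,u+w)\,\nu(dw\mid s')\,\kappa(ds'\mid s).$$

*(a) Each $Q_j$ is Borel, and $Q_j(s,x,\cdot)$ is closed for all $(s,x)$.*

*(b) There is a Borel map $\theta':S\to\mathbb R^{\mathbb N}$ with the following property. Let $s\in S$, let $\{x_k\}$ retract to $\bar x$ over $\mathbb Q(\theta'(s))$, and let $\{u_k\}\subseteq U$. Then there are a point $\bar u\in U$ and a subsequence along which*
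$$Q_j(s,\bar x,\bar u)\le\liminf_k Q_j(s,x_k,u_k)\qquad\text{for all }j. \tag{3.2}$$

*Proof.* Let $\theta$ be a map as in Definition 3.2 that is common to all $g_j$.

(a) Integration against Borel kernels preserves Borel measurability. Let $u_k\to u$ and fix $s'$. By (C1) and countability, almost every $w$ has the property that $p(x,u+w)=0$ implies $p(x,\cdot)\equiv0$, for all $p$ over $\mathbb Q(\theta(s'))$. For such $w$, the sequence $(x,u_k+w)$ retracts to $(x,u+w)$ over this field. Now apply Fatou's lemma to both integrals.

(b) (*Step 1: The choice of $\theta'$.*) Consider the countably many polynomials $q(\tau,x,z)$ with integer coefficients, each involving finitely many of the variables $\tau_1,\tau_2,\dots$. Put $q^{s'}=q(\theta(s'),\cdot,\cdot)$. Clearing denominators shows that every polynomial over $\mathbb Q(\theta(s'))$ is a nonzero constant multiple of some $q^{s'}$.

The map $s'\mapsto q^{s'}$ is Borel, with values in the space $\mathcal P_q$ of real polynomials in $(x,z)$ of degree at most $\deg q$. Identify $\mathcal P_q$ with a Euclidean space through the monomial basis, and let $H_{q,i}(s)\subseteq\mathcal P_q$ be given by Lemma 3.3.

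Let $\theta'(s)$ list the entries of the projection matrices of all $H_{q,i}(s)$ and of all subspaces $L$ in (C2). Fix $s$ and write $\mathbb K=\mathbb Q(\theta'(s))$. Then each $H_{q,i}(s)$ is spanned by polynomials over $\mathbb K$, and each $L^\perp$ is spanned by vectors in $\mathbb K^m$.

(*Step 2: The choice of $\bar u$.*) By Lemma 3.1 and (C2), we may pass to a subsequence such that $\{(x_k,u_k)\}$ is regular and $u_k\in r_k+L$. Here $K+L$ is one of the sets in (C2), $r_k\in K$, and $r_k\to\bar r\in K$. Let $\bar u$ be given by Proposition 3.2.

For $e\in L^\perp\cap\mathbb K^m$ and $p=\langle e,z\rangle$, we have $p_k\to\langle e,\bar r+\cdot\rangle$. Hence $\langle e,\bar u-\bar r\rangle=0$. It follows that $\bar u\in\bar r+L\subseteq U$.

(*Step 3: Passage to the random field.*) We claim that, for $\kappa(\cdot\mid s)$-almost every $s'$, every polynomial $p$ over $\mathbb Q(\theta(s'))$ satisfies the following.

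- (i) If $\{p_k\}$ converges, then its limit is $p(\bar x,\bar u+\cdot)$.
- (ii) If $p(\bar x,\cdot)\equiv0$, then $p(x_k,\cdot)\equiv0$ for all large $k$.

Polynomials over $\mathbb K$ satisfy (i) by the choice of $\bar u$, and (ii) by (R2). For each $q$, consider the subspaces
$$G_q=\{p\in\mathcal P_q\mid\{p_k\}\text{ converges}\},\qquad G_q'=\{p\in\mathcal P_q\mid p(\bar x,\cdot)\equiv0\}.$$
For almost every $s'$ with $q^{s'}\in G_q$, we have $q^{s'}\in H_{q,i}(s)\subseteq G_q$ for some $i$. Then $q^{s'}$ is a real linear combination of polynomials over $\mathbb K$ that lie in $G_q$, and (i) follows by linearity. The same argument with $G_q'$ gives (ii). There are countably many $q$, and both properties pass to constant multiples. This proves the claim.

(*Step 4: The implemented decisions retract almost surely.*) Fix $s'$ as in Step 3 and a polynomial $p$ over $\mathbb Q(\theta(s'))$. We check (R1) and (R2) for the sequence $(x_k,u_k+w)$ and the point $(\bar x,\bar u+w)$.

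If $\{p_k\}$ converges, then (R1) holds for every $w$, by (i). Suppose that it does not, and let $Z$ be the set of $w$ for which $p_k(w)$ converges. Some nonzero polynomial vanishes on $Z$. Indeed, otherwise the evaluations at points of $Z$ would span the dual of the space of polynomials of degree at most $\deg p$, and $\{p_k\}$ would converge. By (C1), $Z$ is a null set. For $w\notin Z$, regularity applied to $(x,z)\mapsto p(x,z+w)$ gives $|p_k(w)|\to\infty$, so (R1) holds vacuously.

If $p(\bar x,\cdot)\equiv0$, then (R2) holds for every $w$, by (ii). Otherwise, $p(\bar x,\bar u+w)\ne0$ for almost every $w$, by (C1), and (R2) holds vacuously.

There are countably many $p$. Hence, for $\nu(\cdot\mid s')$-almost every $w$, the sequence $(x_k,u_k+w)$ retracts to $(\bar x,\bar u+w)$ over $\mathbb Q(\theta(s'))$. Therefore
$$g_j(s',\bar x,\bar u+w)\le\liminf_k g_j(s',x_k,u_k+w)\qquad\text{for all }j.$$
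Applying Fatou's lemma in $w$, and then in $s'$, gives (3.2). ∎

## 4 Main Results

We consider the following problem. At stage $t=1,2,\dots$, the controller knows the past, including the exogenous state $s_{t-1}\in S$ and the state $x_{t-1}\in\mathbb R^n$, and selects $u_t\in U$. Then $s_t$ is drawn from $\kappa(\cdot\mid s_{t-1})$, the error $w_t$ is drawn from $\nu(\cdot\mid s_t)$, and
$$z_t=u_t+w_t,\qquad x_t=F(s_t,x_{t-1},z_t).$$
A policy $\pi$ selects the decisions as Borel, possibly randomized, functions of the past. For $\alpha\in(0,1]$, let
$$J^*(s,x)=\inf_\pi J_\pi(s,x),\qquad J_\pi(s,x)=\mathbb E^\pi_{s,x}\sum_{t=1}^\infty\alpha^{t-1}c(s_t,x_{t-1},z_t), \tag{P}$$
where $(s_0,x_0)=(s,x)$ and the value $+\infty$ is allowed. Both $F$ and $c$ depend on the decision only through $z_t$.

Value iteration starts from $V_0=0$ and sets $V_{k+1}(s,x)=\inf_{u\in U}Q_k(s,x,u)$, where
$$Q_k(s,x,u)=\iint\Big[c(s',x,u+w)+\alpha V_k\big(s',F(s',x,u+w)\big)\Big]\,\nu(dw\mid s')\,\kappa(ds'\mid s). \tag{4.1}$$

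### 4.1 Sufficient Conditions for Existence of Optimal Policies

**Theorem 4.1.** *Let $F$ be a Borel polynomial map. Let $c$ be a nonnegative Borel polynomial or, more generally, an admissible function. Assume (C1) and (C2). Then $V_k\uparrow J^*$ pointwise, and $J^*$ is admissible. Moreover, there is a Borel map $\mu:S\times\mathbb R^n\to U$ such that the stationary policy $u_t=\mu(s_{t-1},x_{t-1})$ is optimal for (P) from every initial state.*

*Proof.* (*Step 1: Each $V_k$ is admissible, and each infimum is attained.*) The function $V_0$ is admissible. Suppose that $V_k$ is. By Proposition 3.1, so is
$$g_k(s',x,z)=c(s',x,z)+\alpha V_k(s',F(s',x,z)).$$
Thus Proposition 3.3 applies to $Q_k$ and provides a map $\theta'$. Using (3.2) with a constant sequence of states and a minimizing sequence of decisions, we see that $Q_k(s,x,\cdot)$ attains its infimum on $U$.

Consequently, $L_\gamma(V_{k+1})$ is the projection of the Borel set
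$$\{(s,x,u)\mid u\in U,\ Q_k(s,x,u)\le\gamma\}.$$
Its sections are closed subsets of $\mathbb R^m$, since $U$ is closed and Proposition 3.3(a) holds. By Proposition 2.2(b), $V_{k+1}$ is Borel.

Let $\{x_i\}$ retract to $\bar x$ over $\mathbb Q(\theta'(s))$. Pass to a subsequence along which $V_{k+1}(s,x_i)$ tends to its lower limit, and let $u_i$ minimize $Q_k(s,x_i,\cdot)$ on $U$. By (3.2), for some $\bar u\in U$,
$$V_{k+1}(s,\bar x)\le Q_k(s,\bar x,\bar u)\le\lim_i V_{k+1}(s,x_i).$$
Hence $V_{k+1}$ is admissible.

(*Step 2: The limit solves the Bellman equation, with attainment.*) Since $c\ge0$, the sequences $\{V_k\}$ and $\{Q_k\}$ are nondecreasing. Let $V$ and $Q$ be their limits. The function $V$ is admissible by Proposition 3.1. By monotone convergence, $Q$ is given by (4.1) with $V$ in place of $V_k$. Since $Q_k(s,x,u)\ge V_{k+1}(s,x)$ for $u\in U$, we have $Q(s,x,u)\ge V(s,x)$ for $u\in U$.

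Fix $(s,x)$, and let $u_k$ minimize $Q_k(s,x,\cdot)$ on $U$. Apply Proposition 3.3(b) to the whole family $\{g_j\}$ and the constant sequence $x$. We obtain one point $\bar u\in U$ and one subsequence such that, for every $j$,
$$Q_j(s,x,\bar u)\le\liminf_kQ_j(s,x,u_k)\le\liminf_kQ_k(s,x,u_k)=V(s,x).$$
Letting $j\to\infty$ gives $Q(s,x,\bar u)=V(s,x)$.

(*Step 3: A minimizing selector is optimal.*) The rest is the standard argument for nonnegative costs [13]. The Borel set
$$\{(s,x,u)\mid u\in U,\ Q(s,x,u)\le V(s,x)\}$$
has nonempty sections by Step 2, and they are closed by Proposition 3.3(a). Proposition 2.2(b) gives a Borel map $\mu$ with values in $U$ and $Q(s,x,\mu(s,x))=V(s,x)$. Iterating this identity yields
$$V(s,x)=\mathbb E^\mu_{s,x}\Big[\sum_{t=1}^k\alpha^{t-1}c(s_t,x_{t-1},z_t)+\alpha^kV(s_k,x_k)\Big]\qquad\text{for all }k.$$
Since $V\ge0$, it follows that $J_\mu\le V$.

For an arbitrary policy $\pi$, condition successively on the past at stages $k,k-1,\dots,1$, and use $Q_j\ge V_{j+1}$ on $U$. This shows that the expected cost of the first $k$ stages is at least $V_k(s,x)$. Hence $J_\pi\ge V$, and so $J_\mu=V=J^*$. ∎

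The Markov structure places no restriction on the data of a multistage program.

**Corollary 4.1.** *Let $\xi=(\xi_1,\dots,\xi_T)$ be random elements of standard Borel spaces, with any joint law. Let $w_1,\dots,w_T$ have nondegenerate laws and be independent of each other and of $\xi$. Let $f(\xi,z_1,\dots,z_T)$ be Borel and polynomial in $z$, with $f(\xi,\cdot)\ge b(\xi)$ for a real-valued integrable Borel function $b$. Assume (C2). Then*
$$\mathbb E\,f(\xi,u_1+w_1,\dots,u_T+w_T)$$
*attains its infimum over the policies in which $u_t\in U$ is a Borel function of $\xi_1,\dots,\xi_{t-1}$ and $z_1,\dots,z_{t-1}$.*

*Proof.* Let $s_t=(t,\xi_1,\dots,\xi_t)$ for $0\le t\le T$, followed by an absorbing state. Let $\kappa$ be given by regular conditional laws. Let $\nu(\cdot\mid s_t)$ be the law of $w_t$ for $1\le t\le T$, and any nondegenerate law otherwise. Take $x\in\mathbb R^{mT}$, and let $F$ write $z_t$ into the $t$th block of $x$. Charge $f-b$ at stage $T$ and nothing at the other stages. Now apply Theorem 4.1 with $\alpha=1$. ∎

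### 4.2 Necessity of the Conditions

We now show that, for convex decision sets and i.i.d. errors, (C1) and (C2) are necessary for the solvability of the whole class of polynomial problems. An individual problem may be solvable without them.

**Theorem 4.2.** *Let $U\subseteq\mathbb R^m$ be closed, convex and unbounded, with nonempty interior. Let $w_1,w_2,\dots$ be i.i.d., with a law $\nu$ having finite moments of all orders. Consider the problem*
$$\text{minimize }\ \mathbb E\,f(z_1,\dots,z_T),\qquad z_t=u_t+w_t, \tag{4.2}$$
*where $u_t\in U$ is a Borel function of $z_1,\dots,z_{t-1}$. The following are equivalent.*

*(a) The law $\nu$ is nondegenerate and $U_\infty$ is a subspace.*

*(b) Problem (4.2) has a solution for every $T$ and every polynomial $f$ bounded below on $\mathbb R^{mT}$.*

*(c) Problem (4.2) has a solution for $T=3$ and every polynomial $f$ bounded below on $\mathbb R^{3m}$.*

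*Proof.* If $L=U_\infty$ is a subspace, then $U=(U\cap L^\perp)+L$. The set $U\cap L^\perp$ is compact, since it is closed and its asymptotic cone is $\{0\}$. Thus (a) implies (b), by Corollary 4.1. Clearly (b) implies (c).

Suppose that (a) fails. We construct a problem with at most three stages and no solution.

*Case 1: $U_\infty$ is not a subspace.* Choose $d\in U_\infty$ with $-d\notin U_\infty$. Since $U$ is an intersection of half-spaces, there is a linear function $\ell$ with $\ell(d)=1$ and $a=\inf_U\ell>-\infty$. Put
$$v_t=\ell(u_t)-a\ge0,\qquad\eta_t=\ell(w_t)-\mathbb E\,\ell(w_t),\qquad y_t=v_t+\eta_t,\qquad\sigma^2=\mathbb E\,\eta_t^2.$$
Then $y_t$ is an affine function of $z_t$. If $a$ is not attained, take $f=y_1^2$. Its expectation $v_1^2+\sigma^2$ has no minimum.

Suppose now that $\ell(\hat u)=a$ for some $\hat u\in U$. Every $v\ge0$ is then realized by the decision $\hat u+vd$. Choose a point $b$ in the support of $\eta_2$, and let
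$$f=y_2^2+(y_3+R)^2,\qquad R=1-y_1^2(y_2-b)^2.$$
For every policy,
$$\mathbb Ef=2\sigma^2+\mathbb E\big[v_2^2+(v_3+R)^2\big]\ge2\sigma^2+\mathbb E\big[v_2^2+(R_+)^2\big],$$
with equality when $v_3=(-R)_+$.

Take $v_2=\epsilon>0$, where $b-\epsilon$ is not an atom of $\eta_2$, and let $v_1\to\infty$. Then $R_+\to0$ almost surely, and $0\le R_+\le1$. Since $\epsilon$ can be arbitrarily small, the optimal value is $2\sigma^2$.

An optimal policy would therefore have $v_2=0$ and $|y_1(\eta_2-b)|\ge1$ almost surely. This is impossible, because $\eta_2$ is independent of $y_1$ and $b$ lies in its support.

*Case 2: $U_\infty$ is a subspace and $\nu(\{h=0\})>0$ for a nonzero polynomial $h$.* A translation of $U$ can be absorbed in $f$, so assume that $0$ is interior to $U$. Since $U$ is unbounded, it contains a line $\mathbb Rd$. Choose a linear function $\ell$ with $\ell(d)=1$. Let $\bar w=\mathbb Ew_1$, let $\sigma^2$ be the variance of $\ell(w_1)$, and put $y_2=\ell(z_2-\bar w)$. Since $\ell(u_2)$ can be any real number,
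$$\min_{u_2\in U}\mathbb E\big[(h(z_1)y_2-1)^2\mid z_1\big]=\sigma^2h(z_1)^2+\mathbf 1_{\{h(z_1)=0\}}.$$

The function $q(u)=\sigma^2\,\mathbb E\,h(u+w_1)^2$ is a nonnegative polynomial. For $\lambda$ large enough,
$$G(u):=q(u)-\langle\nabla q(0),u\rangle+\lambda\|u\|^2\ge G(0)+\|u\|^2\qquad\text{for all }u.$$
This follows from Taylor's formula when $\|u\|\le1$, and from $q\ge0$ when $\|u\|\ge1$. The polynomial
$$f=(h(z_1)y_2-1)^2-\langle\nabla q(0),z_1-\bar w\rangle+\lambda\|z_1-\bar w\|^2$$
is bounded below. Up to an additive constant, the least expected cost with $u_1=u$ is
$$G(u)+\nu(\{w\mid h(u+w)=0\}).$$
The last term is positive at $u=0$. By Fubini's theorem it vanishes for Lebesgue-almost every $u$, hence at points of $U$ arbitrarily close to $0$. The infimum of this expression is therefore $G(0)$, and it is not attained. ∎

## 5 Implications for Control Systems

When the input matrix is constant, ordinary process noise supplies the required error. The next result needs no control penalty, and no stabilizability or detectability assumption.

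**Corollary 5.1.** *Consider the system*
$$x_t=a(x_{t-1})+Bu_t+\eta_t,\qquad u_t\in\mathbb R^m,$$
*where $a$ is a polynomial map, $B$ has linearly independent columns, and the $\eta_t$ are i.i.d. with a density on $\mathbb R^n$. For every nonnegative polynomial $f$ and every $\alpha\in(0,1]$, some Borel feedback $u_t=\mu(x_{t-1})$ minimizes $\mathbb E\sum_{t\ge1}\alpha^{t-1}f(x_t)$ from every initial state.*

*Proof.* Write $\eta_t=Bw_t+s_t$, with $s_t$ orthogonal to the range of $B$. The conditional law of $w_t$ given $s_t$ has a version with a density for every value of $s_t$. Apply Theorem 4.1 with $F(s,x,z)=a(x)+Bz+s$ and $c=f\circ F$. The kernel $\kappa(\cdot\mid s)$ does not depend on $s$, so neither do $Q$ and $V$. Hence the selector in Step 3 can be chosen independent of $s$. ∎

The next example shows why the usual existence theorems do not give Theorem 4.1.

**Example 5.1.** Let $U=\mathbb R$, and let the errors be independent standard Gaussian variables. For $c(x,z)=(xz-1)^2$, we have
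$$V_1(x)=x^2+\mathbf 1_{\{x=0\}}.$$
Thus $V_1$ is not lower semicontinuous, and the minimizer $u=1/x$ is unbounded near $x=0$.

Next, consider the two-stage cost $f=(z_2-z_1^2)^2$. Every $u_1$ is optimal when followed by $u_2=z_1^2$, so the first-stage lower-level sets are not compact. Moreover, $(0,1)\in\mathcal K(f)$, but the expected cost is not constant along $(0,1)$. The condition of [16, Theorem 7] therefore fails. ∎

The error must act on the decision itself, and full observation cannot be dropped.

**Example 5.2.** Consider the planar system
$$x_t^1=u_t+\eta_t^1,\qquad x_t^2=1-x_{t-1}^1u_t+\eta_t^2,$$
with independent standard Gaussian noises and cost $\mathbb E\|x_2\|^2$. Since $\min_u\{u^2+(1-yu)^2\}=1/(1+y^2)$, the least cost for a given $u_1$ is
$$2+\mathbb E\,\frac1{1+(u_1+\eta_1^1)^2}.$$
The infimum $2$ is not attained, although every transition has a density. ∎

**Example 5.3.** Let $\zeta,\eta,w_1,w_2$ be independent standard Gaussian variables, and let the cost be $\mathbb E(z_2-\zeta)^2$. Suppose that $u_2$ may depend only on $z_1$ and on the measurement $z_1\zeta+\eta$. The conditional variance of $\zeta$ is $1/(1+z_1^2)$. The least cost for a given $u_1$ is thus $1+\mathbb E[1/(1+z_1^2)]$, whose infimum $1$ is not attained. ∎

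## 6 Implications for Single-Stage Problems

By Theorem 4.2, a constraint as simple as $u_t\ge0$ can destroy existence over three stages. For a single stage, many more constraint sets are allowed. The relevant object is the constancy space of a polynomial $f$,
$$\mathcal C(f)=\{d\mid\langle\nabla f(x),d\rangle=0\text{ for all }x\},$$
which is found by solving linear equations. Let $\Pi$ be the orthogonal projection on $\mathcal C(f)^\perp$. The following lemma is the fact of Hörmander mentioned in Section 1.

**Lemma 6.1.** *If $f$ and its partial derivatives of all orders are bounded along $\{x_k\}$, then $\{\Pi x_k\}$ is bounded.*

*Proof.* By Lemma 3.2(a), the ring generated by $\mathbb R$, $f$ and the derivatives of $f$ equals $\mathbb R[a_1,\dots,a_r]$, with affine $a_j$. Each $a_j$ is a polynomial in $f$ and its derivatives, so $\{a_j(x_k)\}$ is bounded. Since $f$ is a polynomial in the $a_j$, every vector orthogonal to all $\nabla a_j$ lies in $\mathcal C(f)$. Hence $\mathcal C(f)^\perp$ lies in the span of the $\nabla a_j$, and the claim follows. ∎

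**Theorem 6.1.** *Let $f$ be a polynomial of degree at most $D$ on $\mathbb R^n$, and let $X$ be a nonempty set such that $X+\mathcal C(f)$ is closed.*

*(a) The function $f$ attains its infimum on $X$ if and only if $f$ and its partial derivatives of all orders are bounded along some minimizing sequence.*

*(b) Let $w$ be a random vector with finite moments of order $D$. Suppose that no nonzero polynomial of degree at most $D$ vanishes on its support $W$, and that $f$ is bounded below on $X+W$. Then $\mathbb Ef(x+w)$ attains its infimum over $x\in X$.*

*Conversely, suppose that $X+L$ is not closed for some subspace $L$, and that $w$ has finite second moments. Then there is a nonnegative quadratic $f$ with $\mathcal C(f)=L$ for which $\mathbb Ef(x+w)$ has no minimum on $X$.*

*Proof.* The set $\Pi X=(X+\mathcal C(f))\cap\mathcal C(f)^\perp$ is closed, and both objectives are continuous functions of $\Pi x$. Hence a minimum exists as soon as $\{\Pi x_k\}$ is bounded for some minimizing sequence $\{x_k\}$.

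(a) Sufficiency follows from Lemma 6.1. For necessity, take a constant sequence.

(b) The function $\|p\|_w=\mathbb E|p(w)|$ is a norm on the polynomials of degree at most $D$. If $f\ge\gamma$ on $X+W$, then
$$\mathbb Ef(x+w)-\gamma=\|f(x+\cdot)-\gamma\|_w\qquad\text{for all }x\in X.$$
Along a minimizing sequence, the coefficients of $f(x_k+\cdot)$ are therefore bounded. Lemma 6.1 applies.

For the converse, choose $y\in\operatorname{cl}(X+L)\setminus(X+L)$ and let $f(x)=\operatorname{dist}(x,\,y+\mathbb Ew+L)^2$. Up to a constant, $\mathbb Ef(x+w)$ equals $\operatorname{dist}(x,y+L)^2$. This is positive on $X$ and has infimum zero there. ∎

**Corollary 6.1.** *Parts (a) and (b) of Theorem 6.1 apply to a nonempty closed set $X$ if $X$ is given by finitely many convex polynomial inequalities, or if*
$$X_\infty\cap\mathcal C(f)\subseteq\mathcal R(X).$$
*In particular, they apply to every nonempty closed set when $\mathcal C(f)=\{0\}$.*

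*Proof.* Let $y\in\operatorname{cl}(X+\mathcal C(f))$ and $g(x)=\|\Pi(x-y)\|^2$. Then $\inf_Xg=0$. In the first case this infimum is attained, because a convex polynomial that is bounded below on a set given by finitely many convex polynomial inequalities has a minimum there [3, Theorem 3]. In the second case it is attained by Proposition 2.1, since $\mathcal K(g)=\mathcal R(g)=\mathcal C(f)$. Thus $y\in X+\mathcal C(f)$. ∎

Compared with Proposition 2.1, the cone $\mathcal K(f)$ is replaced by its subspace $\mathcal C(f)$, and no retractivity of the objective is required.

**Example 6.1.** Let $f$ be the polynomial (1.1), and let $w$ be a centered Gaussian vector with covariance $\sigma^2I$, $\sigma>0$. Then
$$\mathbb Ef(x+w)=f(x)+\sigma^2\|x\|^2+\sigma^2+\sigma^4,$$
which has a minimum on every nonempty closed set. For $\tilde f=f-\sigma^2\|\cdot\|^2$, however, $\mathbb E\tilde f(x+w)$ equals $f(x)$ plus a constant. It is bounded below and has no minimum on $\mathbb R^2$. The lower bound in our results must therefore be imposed on the cost itself, and not only on its expectation. ∎

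## References

[1] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956), 95–110.

[2] V. G. Andronov, E. G. Belousov, V. M. Shironin. On solvability of the problem of polynomial programming (in Russian). *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* 4 (1982), 194–197.

[3] E. G. Belousov, D. Klatte. A Frank–Wolfe type theorem for convex polynomial programs. *Comput. Optim. Appl.* 22 (2002), 37–48.

[4] Z.-Q. Luo, S. Zhang. On extensions of the Frank–Wolfe theorems. *Comput. Optim. Appl.* 13 (1999), 87–110.

[5] J. H. Lee, X. Li, T.-S. Pham. An extension of the Frank–Wolfe theorem. arXiv:2612.08692.

[6] J. E. Martínez-Legaz, D. Noll, W. Sosa. Non-polyhedral extensions of the Frank-and-Wolfe theorem. arXiv:1805.03451.

[7] A. Auslender, M. Teboulle. *Asymptotic Cones and Functions in Optimization and Variational Inequalities*. Springer, 2003.

[8] D. P. Bertsekas, P. Tseng. Set intersection theorems and existence of optimal solutions. *Math. Program.* 110 (2007), 287–314.

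[9] V. T. Hieu. On the solution existence and stability of polynomial optimization problems. arXiv:1808.06100.

[10] R. Rele, A. Nedić. On existence of solutions to nonconvex minimization problems. arXiv preprint, 2024.

[11] E. A. Feinberg, P. O. Kasyanov, N. V. Zadoianchuk. Average cost Markov decision processes with weakly continuous transition probabilities. *Math. Oper. Res.* 37 (2012), 591–607.

[12] E. A. Feinberg, P. O. Kasyanov. MDPs with setwise continuous transition probabilities. *Oper. Res. Lett.* 49 (2021), 734–740.

[13] D. P. Bertsekas, S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[14] D. P. Bertsekas. Regular policies in abstract dynamic programming. arXiv:1609.03115.

[15] H. Yu, D. P. Bertsekas. A mixed value and policy iteration method for stochastic control with universally measurable policies. arXiv:1308.3814.

[16] T. Pennanen, A.-P. Perkkiö, M. Rásonyi. Non-convex dynamic programming and optimal investment. arXiv:1504.01903.

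[17] L. Hörmander. On the theory of general partial differential operators. *Acta Math.* 94 (1955), 161–248.

[18] M. Rosenlicht. On quotient varieties and the affine embedding of certain homogeneous spaces. *Trans. Amer. Math. Soc.* 101 (1961), 211–223.

[19] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[20] M. Dudík, R. E. Schapire, M. Telgarsky. Convex analysis at infinity: an introduction to astral space. arXiv:2205.03260.

[21] G. Freudenburg. *Algebraic Theory of Locally Nilpotent Derivations*, 2nd ed. Springer, 2017.
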